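\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Dset}{\mathcal{D}(N,d)}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}
\title{How Much Randomness is Needed to Break the Square-Root Bottleneck?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coherence-based guarantees for basis pursuit get past the square-root bottleneck by drawing the sparse vector at random. Kuppinger, Durisi, and B\"olcskei, 2010, identified a part of the support that need not be random. We determine how many random bits are needed. For a vector with $n$ nonzero entries to be recovered with probability $1-\epsilon$ in every dictionary with $N$ columns and coherence at most $d$, the answer is $\log_2(\min\{Nn^2d^3,N^2d^2,N\}/\epsilon)$. If random phases are provided for free, the positions need $\log_2((nd)^2/\epsilon)$ bits. Both formulas are exact to within $\mathcal O(\log\log N)$ bits and hold for $n$ between $1/d$ and $\min\{N,1/d^2\}$, up to logarithmic factors. In particular, about as much randomness as is contained in a single position suffices to reach sparsity of order $d^{-2}/\log N$.
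\end{abstract}

\section{Introduction}
Let $\mb D\in\CC^{M\times N}$ be a dictionary, i.e., a matrix whose columns $\mb d_i$ have unit $\ell_2$-norm. Two standard ways of recovering a sparse vector $\mb x$ from $\mb y=\mb D\mb x$ are
\[
(\mathrm{P0})\quad\text{minimize }\|\mb z\|_0\ \text{ subject to }\mb D\mb z=\mb y
\]
and its convex relaxation, basis pursuit (BP),
\[
(\mathrm{P1})\quad\text{minimize }\|\mb z\|_1\ \text{ subject to }\mb D\mb z=\mb y.
\]
Suppose that the coherence $\max_{i\ne j}|\mb d_i^H\mb d_j|$ is at most $d$. Then both programs recover every $\mb x$ with $n<(1+1/d)/2$ nonzero entries~\cite{DE,GN}. Since $d$ is at least of order $1/\sqrt M$ when $N\ge2M$, this guarantee stops at $n$ of order $\sqrt M$. This limit is the \emph{square-root bottleneck}.

Tropp~\cite{Tropp} showed that $n$ can be of order $d^{-2}/\log N$ if the support of $\mb x$ is uniformly random, its phases are independent and uniform, and the spectral norm of $\mb D$ is small enough. Not all of this randomness is required. For two orthonormal bases, the positions in one basis may be arbitrary~\cite{CR,Tropp}. Kuppinger, Durisi, and B\"olcskei~\cite{KDB,KDB2} asked \emph{where} randomness is needed, and proved that a sub-dictionary of very low coherence can take the place of that basis. If a fixed fraction of the $n$ entries lies outside this sub-dictionary, their model still spends at least on the order of $n$ random bits on the positions, in addition to $n$ random phases.

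This paper asks \emph{how much} randomness is needed. For a single known dictionary the question is empty, because one may fix a recoverable vector. The strength of a coherence-based guarantee is that one signal model serves a whole class of dictionaries. We therefore ask for the least number of random bits in a model that serves all dictionaries with $N$ columns and coherence at most $d$.

\paragraph*{Contributions}
We find this number to within an additive term $\mathcal O(\log\log N)$, in two settings. At fixed error probability, if all the randomness is counted, it is $\log_2\min\{Nn^2d^3,N^2d^2,N\}$. These bits can all be spent on the positions, with the values arbitrary. If the phases are random, as in~\cite{KDB}, and only the positions are counted, it is $2\log_2(nd)$. Neither result assumes anything about the spectral norm. We also show that about $\log_2N$ bits suffice to permute an \emph{arbitrary} sparse vector into a recoverable one. The achievability results rest on an inexpensive randomized description of the null space of a dictionary. The converses construct a dictionary that defeats any given short list of signals.

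\paragraph*{Notation}
The set of complex dictionaries with $N\ge3$ columns, any number of rows, and coherence at most $d\in(0,1]$ is $\Dset$. We write $[N]=\{1,\dots,N\}$ and $\Lambda=\log N$ (natural logarithm), and we call a set with $n$ elements an $n$-set. The restrictions of a vector and of a dictionary to the indices in $S$ are $\mb h_S$ and $\mb D_S$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the smallest singular value is $\sigma_{\min}$, and $\mb e_i$ is the $i$th standard basis vector. Relative entropy is denoted by $\KL$ and the circularly symmetric Gaussian law by $\CN$. The letters $c,C$ denote positive absolute constants that may differ from line to line.

\section{Brief Review of Earlier Results}
Guarantees of the type in~\cite{KDB} are derived from the following consequence of \cite[Thms.~13 and~14]{Tropp}.

\begin{thm}\label{thm:tropp}
Let $\mb D\in\Dset$, $s\ge1$, and $n\le d^{-2}/[8(s+1)\Lambda]$. Let the support of $\mb x$ be an $n$-set $S$ with $\sigma_{\min}(\mb D_S)>1/\sqrt2$. If the phases of the nonzero entries are independent and uniform, then $\mb x$ is the unique solution of (P1) with probability at least $1-2N^{-s}$. If these entries have a joint density, then $\mb x$ is almost surely the unique solution of (P0).
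\end{thm}

\paragraph*{Interpretation of Theorem~\ref{thm:tropp}}
In this approach the positions are randomized only to make $\mb D_S$ well conditioned, and the phases do the rest. Later work has refined the conditions on the dictionary~\cite{BMW}, identified the Gaussian phase transition for a class of deterministic dictionaries~\cite{Chen1}, and allowed arbitrary phases for subsampled unitary matrices~\cite{Chen2}. In all of these the support is uniformly random. Randomness has been economized in the \emph{matrix}~\cite{BFMM,JKM}, and specially constructed matrices break the bottleneck deterministically~\cite{BDFKK,KM}. We know of no earlier determination of the number of bits needed in the signal.

\paragraph*{Origin of the methods}
Replacing a distribution by a short sample that works for all instances is Newman's argument~\cite{Newman}. An instance here is a Gram matrix, which has on the order of $N^2$ parameters, and the difficulty is to make do with far fewer samples than that. We use the change of measure from PAC-Bayesian learning theory~\cite{McA}. We combine it with Maurey's empirical method, applied at each amplitude level, as in work on restricted isometries~\cite{RV,HR}; see~\cite{BIK} for a recent entropic version. The linked blocks in Appendix~C resemble the construction of Steiner equiangular tight frames~\cite{FMT}.

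\paragraph*{Probabilistic tools}
Besides Hoeffding's inequality, we use two standard bounds. Let $(X_t,Y_t)$ be i.i.d.\ pairs whose components, possibly dependent, are centered circularly symmetric Gaussians with variances at most $a^2$ and $b^2$. Bernstein's inequality~\cite[Secs.~2.7--2.8]{Ver} gives
\begin{equation}\label{eq:bern}
\mathbb P\Big\{\Big|\frac1m\sum_{t=1}^mX_tY_t-\mathbb E X_1Y_1\Big|>uab\Big\}\le4e^{-cmu^2},\qquad0<u\le1.
\end{equation}
Next, let $\mb Z$ be a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $R$. The matrix Chernoff inequality~\cite[Thm.~1.1]{Tropp2} gives
\begin{align}
\mathbb P\{\lambda_{\min}(\mb Z)\le1/2\}&\le qe^{-1/(8R)}&&\text{if }\mathbb E\mb Z=\mb I,\label{eq:chlow}\\
\mathbb P\{\|\mb Z\|\ge8\Lambda R\}&\le qN^{-8}&&\text{if }\|\mathbb E\mb Z\|\le R.\label{eq:chup}
\end{align}

\section{Main Results}
Throughout, we assume that
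\begin{equation}\label{eq:range}
C_0\Lambda^2/d\ \le\ n\ \le\ c_0\min\{N,\ d^{-2}/\Lambda\},
\end{equation}
where $C_0$ is a sufficiently large and $c_0$ a sufficiently small absolute constant. Put
\[
\nu=\min\{N^2d^2,\,N\},\qquad\Phi=\min\{Nn^2d^3,\,N^2d^2,\,N\}.
\]
Condition~\eqref{eq:range} implies that $N$ is large, that $d\Lambda^2\le c_0$, and that $\nu\ge\Phi\ge(nd)^2\ge C_0^2\Lambda^4$.

Call $S\subseteq[N]$ \emph{good} for $\mb D$ if $\|\mb h_S\|_1<\|\mb h\|_1/2$ for every nonzero $\mb h\in\ker\mb D$. Every $\mb x$ supported in a good set is the unique solution of (P1), because $\|\mb x+\mb h\|_1\ge\|\mb x\|_1+\|\mb h\|_1-2\|\mb h_S\|_1$.

\begin{thm}\label{thm:tot}
Assume~\eqref{eq:range}.
\begin{enumerate}
\item[a)] For every $L\le N^{\log N}$ there are $n$-sets $S_1,\dots,S_L\subset[N]$ such that, for every $\mb D\in\Dset$, all but at most $C\Phi\Lambda^6$ of them are good.
\item[b)] For every $L\le N^{\log N}$ there are permutations $\pi_1,\dots,\pi_L$ of $[N]$ such that, for every $\mb D\in\Dset$ and every $n$-set $S$, all but at most $C\nu\Lambda^6$ of the sets $\pi_1(S),\dots,\pi_L(S)$ are good.
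\item[c)] Let $L\le c\Phi/\Lambda^4$, and let $\mb x_1,\dots,\mb x_L\in\CC^N$ be any vectors with $n$ nonzero entries each. There is a $\mb D\in\Dset$ such that no $\mb x_\ell$ solves (P1) for $\mb y=\mb D\mb x_\ell$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
For a) and b) we show that the null vectors of one dictionary have a short joint description, and that vectors with a short description cannot concentrate on many independent random sets. The description consists of a common part $\omega$ and an individual part $\omega'_\ell$ for each vector.

A \emph{predictor} on $U\subseteq[N]$ consists of two probability measures $\mathsf P,\mathsf P'$ and a measurable map $\psi(\omega,\omega')\in\CC^U$. A family $(\mb v_\ell)_{\ell\in I}$ in $\CC^U$ is \emph{$(\tau,\eta)$-described at cost $K$} if there is a joint law $\mathsf Q$ of $(\omega,(\omega'_\ell)_{\ell\in I})$ with
\[
\KL\big(\mathsf Q\,\|\,\mathsf P\otimes(\mathsf P')^{\otimes I}\big)\le K,\qquad
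\mathsf Q\big\{|\psi(\omega,\omega'_\ell)_i-v_{\ell,i}|>\tau/4\big\}\le\eta\quad(\ell\in I,\ i\in U).
\]
We need three lemmas, which are proved in Appendices A--C.

\begin{lem}\label{lem:count}
Fix a predictor on $U$ and numbers $\tau,\beta>0$ and $0<\eta\le1/2$. Let $S_1,\dots,S_L$ be independent uniformly random $n$-subsets of $U$, and put $p=n/|U|$. With probability at least $1-e^{-\beta}$, for all nonempty $I\subseteq[L]$ and all families $(\mb v_\ell)_{\ell\in I}$ that are $(\tau,\eta)$-described at some cost $K$,
\begin{equation}\label{eq:count}
\sum_{\ell\in I}\big|\{i\in S_\ell:|v_{\ell,i}|>\tau\}\big|\le4p\sum_{\ell\in I}\big|\{i\in U:|v_{\ell,i}|>\tau/2\}\big|+|I|\big(4\eta n+2\log(2L)\big)+2(K+\beta).
\end{equation}
\end{lem}

\begin{lem}\label{lem:sketch}
Let $U\subseteq[N]$, $1/(8N)\le\tau\le d$, and $0<\gamma\le1$. There is a law $\mathsf P$ on $\CC^{U\times N}$ and, for each $\mb D\in\Dset$, a law $\mathsf Q_{\mb D}$ with
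\[
\KL(\mathsf Q_{\mb D}\|\mathsf P)\le\frac{C\Lambda^2}{\gamma\tau}\min\Big\{\nu,\ \frac{N|U|d^3}{\tau}\Big\}
\]
such that, for each $\mb h\in\ker\mb D$ with $\|\mb h\|_1=1$, a matrix $\mb Y\sim\mathsf Q_{\mb D}$ satisfies
\begin{equation}\label{eq:sketch}
\max_{i,j}|Y_{ij}|\le d+\sqrt{\gamma\tau},\qquad\|\mb Y\mb h-\mb h_U\|_\infty\le\tau/8
\end{equation}
with probability at least $1-N^{-3}$.
\end{lem}

\begin{lem}\label{lem:adv}
Let $k=\lceil n/4\rceil$, $L\le c\Phi/\Lambda^4$, and $U\subset[N]$ with $|U|\le3N/4$. Let $\mb u_1,\dots,\mb u_L\in\CC^U$ be unit vectors with $\|\mb u_\ell\|_\infty\le1/\sqrt k$. There is a dictionary $[\mb A\ \mb B]\in\Dset$, with the columns of $\mb A$ orthonormal and indexed by $U$, and there are vectors $\mb w_\ell$ with $\mb A\mb u_\ell=\mb B\mb w_\ell$ and $\|\mb w_\ell\|_1\le\sqrt k/2$.
\end{lem}

\emph{Part a).} Fix $U\subseteq[N]$ with $|U|=2^{10}n$, so that $p=2^{-10}$. Let $\gamma\in(0,1]$ be chosen below, and put
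\[
\tau_j=2^j/(8n),\qquad\eta_j=4^{-j}/16,\qquad j=0,\dots,J,
\]
where $\tau_J<d\le2\tau_J$. Since $2^J<8nd\le N/4$, we have $J\le2\Lambda$ and $\eta_j\ge N^{-2}$.

The predictor at level $j$ is as follows. The common part is a matrix $\mb Y$, and $\mathsf P$ is given by Lemma~\ref{lem:sketch} with $\tau=\tau_j$. The individual part is a sequence of
\[
m_j=\big\lceil C(j+1)(d^2+\gamma\tau_j)/\tau_j^2\big\rceil
\]
elements of $\mathcal V=\{\pm2\mb e_i,\pm2\sqrt{-1}\,\mb e_i:i\in[N]\}$, and $\mathsf P'$ is uniform. The map $\psi$ applies $\mb Y$ to the average of the sequence. These predictors do not depend on the dictionary. With $\beta=2\Lambda$, random sets $S_1,\dots,S_L$ satisfy the conclusion of Lemma~\ref{lem:count} at all levels with probability at least $1-1/N$. Fix such sets.

Now let $\mb D\in\Dset$, and let $I$, assumed nonempty, consist of those $\ell$ for which $S_\ell$ is not good. For $\ell\in I$ choose $\mb h_\ell\in\ker\mb D$ with $\|\mb h_\ell\|_1=1$ and $\|(\mb h_\ell)_{S_\ell}\|_1\ge1/2$. Every null vector $\mb h$ satisfies
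\begin{equation}\label{eq:null}
\mb h=(\mb I-\mb D^H\mb D)\mb h,\qquad\text{and hence}\qquad\|\mb h\|_\infty\le d\|\mb h\|_1.
\end{equation}
Each $\mb h_\ell$ lies in the convex hull of $\mathcal V$. Define $\mathsf Q$ at level $j$ by drawing $\mb Y\sim\mathsf Q_{\mb D}$ and, independently for each $\ell$, an i.i.d.\ sequence in $\mathcal V$ with mean $\mb h_\ell$. Condition on a matrix $\mb Y$ that satisfies~\eqref{eq:sketch} for $\mb h_\ell$. By Hoeffding's inequality, a given coordinate of $\psi$ differs from that of $\mb Y\mb h_\ell$ by more than $\tau_j/8$ with probability at most
\[
4\exp\big(-cm_j\tau_j^2/(d^2+\gamma\tau_j)\big)\le\eta_j/2.
\]
As $N^{-3}\le\eta_j/2$, the vectors $(\mb h_\ell)_U$ are $(\tau_j,\eta_j)$-described at cost $K_j=\KL(\mathsf Q_{\mb D}\|\mathsf P)+|I|m_j\log(4N)$. Using $N|U|d^3/\tau_j\le2^{13}Nn^2d^3$, we obtain
\begin{equation}\label{eq:cost}
\sum_j\tau_jK_j\le\frac{C\Lambda^3\Phi}{\gamma}+C|I|\Lambda\sum_j(j+1)\Big(\frac{d^2}{\tau_j}+\gamma\Big)\le\frac{C\Lambda^3\Phi}{\gamma}+C|I|\big(nd^2\Lambda+\gamma\Lambda^3\big).
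\end{equation}

For $0\le u\le d$ we have
\[
u\le\tau_0+\sum_{j:\,\tau_j<u}\tau_j,\qquad\sum_{j:\,\tau_j<2u}\tau_j\le4u.
\]
Moreover, $\sum_j\tau_j\le2d$ and $4n\sum_j\tau_j\eta_j\le1/16$. Multiplying~\eqref{eq:count} by $\tau_j$ and summing over $j$ therefore yields
\[
\frac{|I|}2\le|I|\Big[\frac18+16p+\frac1{16}+4d\log(2L)+C\big(nd^2\Lambda+\gamma\Lambda^3\big)\Big]+\frac{C\Lambda^3\Phi}{\gamma}+4d\beta.
\]
Here $d\log(2L)\le2d\Lambda^2\le2c_0$ and $nd^2\Lambda\le c_0$. For $\gamma=c/\Lambda^3$ with $c$ small, the bracket is thus at most $1/4$. It follows that
\begin{equation}\label{eq:final}
|I|\le C\Phi\Lambda^6+16d\beta,
\end{equation}
which proves a).

\emph{Part b).} Take independent uniformly random permutations. For fixed $S$, the sets $\pi_\ell(S)$ are independent uniformly random $n$-subsets of $U=[N]$, and $p\le c_0\le2^{-10}$. Repeat the argument, using only the bound $\nu$ in Lemma~\ref{lem:sketch}. The choice $\beta=(n+2)\Lambda$ permits a union bound over all $S$. We obtain~\eqref{eq:final} with $\nu$ in place of $\Phi$, and $d\beta\le3nd\Lambda\le3\nu\Lambda$.

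\emph{Part c).} Put each index into $U$ independently with probability $1/2$. Since $e^{-N/8}+Le^{-n/8}<1$, there is an outcome in which $|U|\le3N/4$ and every $\mb x_\ell$ has at least $k=\lceil n/4\rceil$ nonzero entries in $U$. On $k$ such positions set $u_{\ell,i}=x_{\ell,i}/(|x_{\ell,i}|\sqrt k)$, and elsewhere set $u_{\ell,i}=0$. Apply Lemma~\ref{lem:adv}. The vector equal to $-\mb u_\ell$ on $U$ and to $\mb w_\ell$ on $U^c$ is a null vector. For small $t>0$, adding $t$ times this vector to $\mb x_\ell$ lowers the $\ell_1$-norm by at least $t\sqrt k/2$.
\end{IEEEproof}

With random phases, Theorem~\ref{thm:tropp} asks only for a well-conditioned sub-dictionary. The next theorem shows that much shorter lists can then suffice. Part a) is a counterpart of the main lemma of~\cite{KDB} in which one short list serves all dictionaries.

\begin{thm}\label{thm:pos}
Assume~\eqref{eq:range} and $n\le c_0d^{-2}/\Lambda^2$.
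\begin{enumerate}
\item[a)] For every $L\le N^{\log N}$ there are $n$-sets $S_1,\dots,S_L\subset[N]$ such that, for every $\mb D\in\Dset$, we have $\sigma_{\min}(\mb D_{S_\ell})>1/\sqrt2$ for all but at most $C(nd)^2\Lambda^2$ indices $\ell$.
\item[b)] Let $L\le c(nd)^2/\Lambda$, and let $S_1,\dots,S_L\subset[N]$ be any $n$-sets. There is a $\mb D\in\Dset$ for which every $\mb D_{S_\ell}$ has linearly dependent columns.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Part b) is proved in Appendix~D. For a), again fix $U$ with $|U|=2^{10}n$. Put $\rho=16|U|d^2$, $\eta=1/n$, and $\tau_j=2^j/(4\sqrt n)$ for $j=0,\dots,J$, where $\tau_J<\sqrt\rho\le2\tau_J$. Then $J\le2\Lambda$.

At level $j$ let $m_j=\lceil C\rho\Lambda/\tau_j^2\rceil$. The common part is a pair $\mb X,\mb Y\in\CC^{U\times m_j}$, and the individual part is a vector $\mb z\in\CC^{m_j}$. Under $\mathsf P$ and $\mathsf P'$ all entries are independent; those of $\mb X$ and $\mb z$ are $\CN(0,1)$, and those of $\mb Y$ are $\CN(0,\rho)$. Let $\psi=\mb Y\mb z/m_j$. Fix sets $S_\ell$ that satisfy the conclusion of Lemma~\ref{lem:count} at all levels, with $\beta=2\Lambda$.

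Given $\mb D$, let $\mb G=\mb D_U^H\mb D_U$, and let $\mb P$ be the projection onto the eigenspaces of $\mb G$ with eigenvalues at most $3/4$. Then $\mb P\preceq16(\mb G-\mb I)^2$, so $P_{ii}\le\rho$. Also $\mb G\succeq\frac34(\mb I-\mb P)$. Let $I$ consist of those $\ell$ with $\sigma_{\min}(\mb D_{S_\ell})\le1/\sqrt2$. For $\ell\in I$ there is a unit vector $\mb w$ supported in $S_\ell$ with $\mb w^H\mb G\mb w\le1/2$, and hence with $\|\mb P\mb w\|_2^2\ge1/3$. The unit vector $\mb v_\ell=\mb P\mb w/\|\mb P\mb w\|_2$ satisfies
\[
\mb P\mb v_\ell=\mb v_\ell,\qquad\|\mb v_\ell\|_\infty\le\sqrt\rho,\qquad\|(\mb v_\ell)_{S_\ell}\|_2^2\ge|\mb w^H\mb v_\ell|^2\ge1/3.
\]

To define $\mathsf Q$, draw all variables from $\mathsf P\otimes(\mathsf P')^{\otimes I}$, then add $\mb P\mb X$ to $\mb Y$ and $\mb X^H\mb v_\ell$ to $\mb z_\ell$. Given $\mb X$, these are shifts of Gaussian laws, so the cost is
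\[
K_j=\frac{\mathbb E\|\mb P\mb X\|_F^2}{\rho}+\sum_{\ell\in I}\mathbb E\|\mb X^H\mb v_\ell\|_2^2\le m_j(|U|+|I|).
\]
The $i$th coordinate of $\mb Y\mb z_\ell/m_j$ is an average of $m_j$ i.i.d.\ products of two Gaussians with variances at most $2\rho$ and $2$. Its mean is $(\mb P\mb v_\ell)_i=v_{\ell,i}$. By~\eqref{eq:bern} with $u=\tau_j/(8\sqrt\rho)$, the family is $(\tau_j,\eta)$-described.

For $0\le u\le\sqrt\rho$ we have
\[
u^2\le\tau_0^2+3\sum_{j:\,\tau_j<u}\tau_j^2,\qquad3\sum_{j:\,\tau_j<2u}\tau_j^2\le16u^2.
\]
Moreover, $3\sum_j\tau_j^2\le4\rho$ and $\sum_j\tau_j^2m_j\le C\rho\Lambda^2$. Multiplying~\eqref{eq:count} by $3\tau_j^2$, summing, and using $\log(2L)\le2\Lambda^2$, we get
\[
\frac{|I|}3\le|I|\Big(\frac1{16}+64p\Big)+C\rho\Lambda^2(|U|+|I|).
\]
Since $64p=1/16$ and $\rho\Lambda^2\le2^{14}c_0$ is small, $|I|\le C\rho|U|\Lambda^2\le C(nd)^2\Lambda^2$.
\end{IEEEproof}

We now express the two theorems in bits. Let $r_{\rm tot}$ be the least integer $r$ for which some list of $2^r$ vectors, each with exactly $n$ nonzero entries, has the following property: for every $\mb D\in\Dset$, a uniformly chosen member of the list is the unique solution of (P1) with probability at least $1-\epsilon$. Define $r_{\rm pos}$ in the same way for a list of $2^r$ supports, where the nonzero entries receive independent uniform phases that are not counted.

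\begin{cor}\label{cor:bits}
Let $N^{-(\log N)/2}\le\epsilon\le1/2$. Under the assumptions of Theorems~\ref{thm:tot} and~\ref{thm:pos}, respectively,
\[
r_{\rm tot}=\log_2\frac{\min\{Nn^2d^3,N^2d^2,N\}}{\epsilon}+\mathcal O(\log\log N),\qquad
r_{\rm pos}=\log_2\frac{(nd)^2}{\epsilon}+\mathcal O(\log\log N).
\]
\end{cor}

\begin{IEEEproof}
For the upper bounds, take $L$ in the parts a) to be the least power of two that is at least $2/\epsilon$ times the bound on the number of exceptions. Then $L\le N^{\log N}$. For $r_{\rm pos}$, also apply Theorem~\ref{thm:tropp} with $s=\log N$, noting that $2N^{-s}\le\epsilon/2$.

For the lower bounds, observe that if any $L_0\ge1$ members of a list can be made to fail in a single dictionary, then $2^r\ge L_0/\epsilon$. Theorem~\ref{thm:tot}c) gives $L_0=\lfloor c\Phi/\Lambda^4\rfloor$ for $r_{\rm tot}$, and Theorem~\ref{thm:pos}b) gives $L_0=\lfloor c(nd)^2/\Lambda\rfloor$ for $r_{\rm pos}$. In the latter case there is a nonzero null vector $\mb h$ within the support of $\mb x$. The derivative of $\|\mb x+t\mb h\|_1$ at $t=0$ is almost surely nonzero under random phases, so BP fails.
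\end{IEEEproof}

\paragraph*{Interpretation of Theorems~\ref{thm:tot} and~\ref{thm:pos}}
Fix $\epsilon$, let $d$ be of order $1/\sqrt M$, and let $N\ge M$ be polynomial in $M$. For $n=M^\alpha$, the numbers of bits are as follows, up to $\mathcal O(\log\log N)$.
\[
\begin{array}{c|c|c}
&r_{\rm tot}&r_{\rm pos}\\\hline
\alpha<1/2&0&0\\
1/2<\alpha\le3/4&\log_2N-(3/2-2\alpha)\log_2M&(2\alpha-1)\log_2M\\
3/4\le\alpha<1&\log_2N&(2\alpha-1)\log_2M
\end{array}
\]
The total cost jumps at the bottleneck, from zero to about $\log_2(N/\sqrt M)$. It then grows until $n=M^{3/4}$, where it reaches the entropy of one uniformly random position. It stays there up to $n$ of order $M/\log N$. Random phases remove the jump, but they cannot replace random positions altogether.

The lists in the parts a) are concentrated on $\mathcal O(n)$ positions. Theorem~\ref{thm:tot}b) covers the case where the vector is given rather than designed: one measures a permuted copy, and the seed selects the permutation. For $n\ge d^{-3/2}$ we have $\Phi=\nu$, so this seed length is optimal to within $\mathcal O(\log\log N)$ bits.

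The converses do not depend on using many rows. A Johnson--Lindenstrauss map into dimension $\mathcal O(d^{-2}\log N)$ changes each Gram entry by at most $d/2$ and preserves all linear relations. After renormalization the coherence is at most $2d$, and the factor $1/2$ in Lemma~\ref{lem:adv} absorbs the change in the column norms.

Three limitations remain. The lists are obtained by sampling once, and we have no explicit construction. The powers of $\log N$ in the upper and lower bounds differ. Finally, the range of $n$ in Theorem~\ref{thm:pos} is shorter, by a factor $\log N$, than the range in Theorem~\ref{thm:tot} and in~\cite{KDB}.

\paragraph*{An example with mutually unbiased bases}
The example in~\cite{KDB} is a union of $M+1$ orthonormal bases, with $N=M(M+1)$ and $d=1/\sqrt M$. There, on the order of $M/\log M$ positions are drawn at random from $M^2$ candidates. This takes $\Theta(M)$ bits, and all phases are random as well. By Theorem~\ref{thm:tot}b), the same order of sparsity is reached for an arbitrary vector with $2\log_2M+\mathcal O(\log\log M)$ bits in total. By Theorem~\ref{thm:tot}c), the factor $2$ cannot be lowered in any guarantee that covers all dictionaries with these values of $N$ and $d$.

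\appendices
\section{Proof of Lemma~\ref{lem:count}}
For fixed $T\subseteq U$,
\[
\mathbb Ee^{|S_\ell\cap T|}=\sum_{T'\subseteq T}(e-1)^{|T'|}\,\mathbb P\{T'\subseteq S_\ell\}\le\big(1+(e-1)p\big)^{|T|}\le e^{2p|T|}.
\]
Put $T_\ell=\{i:|\psi(\omega,\omega'_\ell)_i|>3\tau/4\}$ and
\[
F_I=\sum_{\ell\in I}\big(|S_\ell\cap T_\ell|-2p|T_\ell|\big).
\]
Let $Z_I$ be the mean of $e^{F_I}$ under $\mathsf P\otimes(\mathsf P')^{\otimes I}$. It depends only on the sets $S_\ell$, and $\mathbb EZ_I\le1$ by independence and Fubini's theorem. We have $\sum_{I\ne\emptyset}(2L)^{-|I|}\le e^{1/2}-1<1$. By Markov's inequality and a union bound, with probability at least $1-e^{-\beta}$,
\[
Z_I\le e^\beta(2L)^{|I|}\qquad\text{for all nonempty }I.
\]
On this event the Donsker--Varadhan inequality gives, simultaneously for all $I$ and all $\mathsf Q$ of cost $K$,
\begin{equation}\label{eq:dv}
\mathbb E_{\mathsf Q}F_I\le K+\log Z_I\le K+\beta+|I|\log(2L).
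\end{equation}
Under $\mathsf Q$, an index with $|v_{\ell,i}|>\tau$ belongs to $T_\ell$ with probability at least $1/2$. An index with $|v_{\ell,i}|\le\tau/2$ belongs to $T_\ell$ with probability at most $\eta$. Hence
\[
\big|\{i\in S_\ell:|v_{\ell,i}|>\tau\}\big|\le2\,\mathbb E_{\mathsf Q}|S_\ell\cap T_\ell|,\qquad
\mathbb E_{\mathsf Q}|T_\ell|\le\big|\{i\in U:|v_{\ell,i}|>\tau/2\}\big|+\eta|U|.
\]
Combining these bounds with~\eqref{eq:dv} proves~\eqref{eq:count}.

\section{Proof of Lemma~\ref{lem:sketch}}
We give one construction for each term in the minimum. Which term is smaller does not depend on $\mb D$. Write $\mb G=\mb D^H\mb D$, and note that $\|\mb h\|_2^2\le d$ by~\eqref{eq:null}.

\emph{The term $\nu$.} Put $m=\lceil C\Lambda/(\gamma\tau)\rceil$ and $\theta=(\tau/16)^2$. Let $\mb Y$ consist of the rows indexed by $U$ of
\[
\mb I-\frac1m\sum_{t=1}^m\mb g_t\mb g_t^H.
\]
The vectors $\mb g_t\in\CC^N$ are i.i.d., with law $\CN(0,\mb I)$ for $\mathsf P$ and $\CN(0,\mb\Sigma)$ for $\mathsf Q_{\mb D}$, where $\mb\Sigma=(1-\theta)\mb G+\theta\mb I$.

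The matrix $\mb\Sigma$ has unit diagonal, and the entries of $\mb I-\mb\Sigma$ have modulus at most $d$. Moreover, $\mb\Sigma\mb h=\theta\mb h$, so $\mb g_t^H\mb h$ has variance at most $\theta$. Apply~\eqref{eq:bern} with $u=\sqrt{\gamma\tau}$ to the products $g_{t,i}\overline{g_{t,j}}$ and $g_{t,i}\,\mb g_t^H\mb h$. Each of these at most $N^2+N$ applications fails with probability at most $N^{-6}$. The first kind gives the entrywise bound in~\eqref{eq:sketch}. The second gives
\[
|(\mb Y\mb h)_i-h_i|\le\theta|h_i|+u\sqrt\theta\le2\sqrt\theta=\tau/8.
\]

Let $\lambda_1,\dots,\lambda_N\ge\theta$ be the eigenvalues of $\mb\Sigma$. By data processing,
\[
\KL(\mathsf Q_{\mb D}\|\mathsf P)\le m\sum_i(\lambda_i-1-\log\lambda_i).
\]
Since $\sum_i\lambda_i=N$, the sum is at most $N\log(1/\theta)$. Each term is also at most $4\log(1/\theta)(\lambda_i-1)^2$. For $\lambda_i\ge1/2$ this follows from $\log\lambda_i\ge1-1/\lambda_i$, and for $\lambda_i<1/2$ the term is at most $\log(1/\theta)$. Finally, $\sum_i(\lambda_i-1)^2=\|\mb\Sigma-\mb I\|_F^2\le N^2d^2$ and $\log(1/\theta)\le C\Lambda$. The relative entropy is therefore at most $Cm\Lambda\nu$, as required.

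\emph{The term $N|U|d^3/\tau$.} Under $\mathsf P$, let the entries of $\mb Y$ be i.i.d.\ $\CN(0,\sigma^2)$ with $\sigma^2=\gamma\tau^2/(384d\Lambda)$. Obtain $\mathsf Q_{\mb D}$ by adding the rows of $\mb I-\mb G$ indexed by $U$. Then
\[
\KL(\mathsf Q_{\mb D}\|\mathsf P)\le\frac{N|U|d^2}{\sigma^2}=\frac{384\Lambda}{\gamma\tau}\cdot\frac{N|U|d^3}{\tau}.
\]
By~\eqref{eq:null}, the entries of $\mb Y\mb h-\mb h_U$ are centered Gaussians of variance at most $\sigma^2d$. A $\CN(0,1)$ variable exceeds $\sqrt{6\Lambda}$ in modulus with probability $N^{-6}$. Since $\sigma\sqrt{6\Lambda}\le\sqrt{\gamma\tau}$ and $\sigma\sqrt{6d\Lambda}\le\tau/8$, a union bound gives~\eqref{eq:sketch}.

\section{Proof of Lemma~\ref{lem:adv}}
Let $c_1>0$ be a small absolute constant, fixed in Step~3, and put
\[
b=\lceil16\Lambda/d\rceil,\qquad g=\lfloor N/(24b)\rfloor,\qquad\Delta=\min\big\{\lfloor c_1(nd)^2/\Lambda^3\rfloor,\ g,\ b\big\}.
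\]
By~\eqref{eq:range} these are positive integers, and
\[
g\Delta\ge c\,Nd\min\{(nd)^2,Nd,1/d\}/\Lambda^4=c\Phi/\Lambda^4.
\]
We may therefore assume $L\le g\Delta$. Each block of $b$ columns of $\mb B$ will take part in representing up to $\Delta$ different vectors. For this to be compatible with low coherence, directions shared by many of the $\mb u_\ell$ must be treated separately.

\emph{Step 1: Grouping the vectors.}
The matrix $\mb\Sigma=\sum_\ell\mb u_\ell\mb u_\ell^H$ has trace at most $g\Delta$ and diagonal entries at most $g\Delta/k$. Let $\mb\Pi$ be the projection onto its eigenspaces with eigenvalues exceeding $g$. Then $\mb\Pi\preceq\mb\Sigma/g$, so $\mb\Pi$ has rank at most $\Delta$ and $\Pi_{ii}\le\Delta/k$. The residuals $\mb z_\ell=(\mb I-\mb\Pi)\mb u_\ell$ satisfy
\[
\|\mb z_\ell\|_2\le1,\qquad|z_{\ell,i}|^2\le4\Delta/k,\qquad\sum_\ell\mb z_\ell\mb z_\ell^H\preceq g\mb I,\qquad\sum_\ell|z_{\ell,i}|^2\le\Sigma_{ii}\le g\Delta/k.
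\]
Assign each $\ell$ independently and uniformly to one of $g$ groups. Within each group, apply~\eqref{eq:chup} to $\sum\mb z_\ell\mb z_\ell^H$ with $R=1$, and to each scalar $\sum|z_{\ell,i}|^2$ with $R=4\Delta/k$. By a union bound, there is an assignment for which all the matrix sums have norm at most $8\Lambda$ and all the scalar sums are at most $32\Lambda\Delta/k$.

Split these groups into at most $2g$ groups of size at most $\Delta$. For $a=1,\dots,2g$, let $\mb X_a$ have the residuals of group $a$ as its columns. Let $\mb X_0$ have an orthonormal basis of the range of $\mb\Pi$ as its columns. Pad all these matrices with zero columns to width $\Delta$. For $a=0,\dots,2g$ and $i\in U$,
\begin{equation}\label{eq:X}
\|\mb X_a\|^2\le8\Lambda,\qquad\|\mb X_a\|_F^2\le\Delta,\qquad\|\mb X_a^H\mb e_i\|_2^2\le32\Lambda\Delta/k.
\end{equation}

\emph{Step 2: The dictionary.}
For each $a=0,\dots,2g$ choose a \emph{left block} and a \emph{right block} of $b_a$ indices in $U^c$, all disjoint, where $b_0=\Delta b$ and $b_a=b$ for $a\ge1$. This uses $4gb+2\Delta b\le N/4$ indices. Place an independent Haar-distributed unitary matrix on each block. Let $\mb F_a,\mb F'_a\in\CC^{U^c\times\Delta}$ be the first $\Delta$ columns of the matrices on the left and right blocks $a$, extended by zeros. Taken together, the columns of all the $\mb F_a$ and $\mb F'_a$ are orthonormal.

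We pair these columns into \emph{links} $(\mb f,\mb f')$. For $1\le t\le\Delta$, link $\mb F_0\mb e_t$ with $\mb F'_0\mb e_t$. For $a\ge1$, link $\mb F_a\mb e_t$ with $\mb F'_{a'}\mb e_t$, where $a'\in\{1,\dots,2g\}$ and $a'\equiv a+t\pmod{2g}$. Each column belongs to exactly one link. Since $\Delta\le g$, two blocks with nonzero labels are joined by at most one link. Define
\[
\mb H=\mb I-\sum_{\text{links}}\big(\mb f\mb f'^H+\mb f'\mb f^H\big),\qquad\mb R=12\sum_{a=0}^{2g}\sqrt{b_a/k}\;\mb X_a\mb F_a^H.
\]
The matrix $\mb H$ has unit diagonal and eigenvalues in $\{0,1,2\}$, and $\mb H(\mb f+\mb f')=0$ for every link. Put
\[
\mb A=\begin{bmatrix}\mb I\\\mb 0\end{bmatrix},\qquad\widetilde{\mb B}=\begin{bmatrix}\mb R\\\mb H^{1/2}\end{bmatrix},
\]
and let $\mb B$ be $\widetilde{\mb B}$ with its columns normalized.

\emph{Step 3: Coherence.}
Let $\phi$ be a row of one of the Haar matrices, of size $b_a\ge4$. Given at most one other row of any of the matrices, $\phi$ is uniform on the unit sphere of a complex subspace of dimension at least $b_a-1$. For any vector $\mb v$ determined by that other row,
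\[
\mathbb P\big\{|\phi\mb v|^2>(8\Lambda/b_a)\|\mb v\|_2^2\big\}\le(1-8\Lambda/b_a)^{b_a-2}\le N^{-4}.
\]
Let $\mb r_j$ be column $j$ of $\mb R$. It vanishes unless $j$ lies in a left block, and it depends only on row $j$ of the Haar matrix of that block. A union bound over at most $3N^2$ events gives an outcome in which all entries of $\mb F_a$ and $\mb F'_a$ have squared modulus at most $8\Lambda/b_a$, and in which, for $j$ in the left block $a$ and $j'\ne j$,
\[
|R_{ij}|\le12\sqrt{8\Lambda/k}\;\|\mb X_a^H\mb e_i\|_2,\qquad|\mb r_{j'}^H\mb r_j|\le12\sqrt{8\Lambda/k}\;\|\mb X_a^H\mb r_{j'}\|_2.
\]
The off-diagonal entries of $\mb H$ then have modulus at most $8\Lambda/b=8\Lambda\Delta/b_0\le d/2$. From~\eqref{eq:X} we obtain, in turn,
\[
|R_{ij}|\le C\Lambda\sqrt\Delta/k,\qquad\|\mb r_j\|_2^2\le C\Lambda\Delta/k,\qquad|\mb r_{j'}^H\mb r_j|\le C\Lambda^{3/2}\sqrt\Delta/k.
\]
The first and third bounds are at most $d/2$ if $c_1$ is small. The second is at most $C\Lambda^2/(nd)\le1$, by $\Delta\le b$ and~\eqref{eq:range}. Thus distinct columns of $[\mb A\ \widetilde{\mb B}]$ have inner products of modulus at most $d$, and all columns have norm in $[1,\sqrt2]$. Hence $[\mb A\ \mb B]\in\Dset$.

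\emph{Step 4: The representations.}
Write $\mb u_\ell=\mb z_\ell+\mb\Pi\mb u_\ell=\mb X_a\mb e_t+\mb X_0\mb v$, with $a\ge1$ and $\|\mb v\|_2\le1$. Let $(\mb f,\mb f')$ be the link with $\mb f=\mb F_a\mb e_t$, and put
\[
\widetilde{\mb w}_\ell=\frac{\sqrt k}{12}\left(\frac{\mb f+\mb f'}{\sqrt b}+\frac{(\mb F_0+\mb F'_0)\mb v}{\sqrt{b_0}}\right).
\]
Then $\mb H\widetilde{\mb w}_\ell=0$ and $\mb R\widetilde{\mb w}_\ell=\mb u_\ell$, so $\widetilde{\mb B}\widetilde{\mb w}_\ell=\mb A\mb u_\ell$. The Cauchy--Schwarz inequality on each of the four blocks gives $\|\widetilde{\mb w}_\ell\|_1\le\sqrt k/3$. Normalizing the columns multiplies each coefficient by at most $\sqrt2$, so $\|\mb w_\ell\|_1\le\sqrt{2k}/3<\sqrt k/2$.

\section{Proof of Theorem~\ref{thm:pos}b)}
Let $\mb W\in\mathbb R^{N\times L}$ have independent uniform entries $W_{i\ell}=\pm1/\sqrt n$ for $i\in S_\ell$, and zeros elsewhere. Denote its rows by $\mb w_i^T$, and put
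\[
\mb V=\mb W^T\mb W=\sum_i\mb w_i\mb w_i^T,\qquad\mb V_i=\mb V-\mb w_i\mb w_i^T.
\]
We have $\mathbb E\mb V=\mb I$ and $\|\mb w_i\|_2^2\le L/n\le c/\Lambda\le1/4$. By~\eqref{eq:chlow}, $\mb V\succeq\mb I/2$ with probability at least $3/4$ if $c$ is small.

For $j\ne i$, the vector $\mb V_i^\dagger\mb w_j$ is independent of $\mb w_i$, where $\dagger$ denotes the pseudo-inverse. By Hoeffding's inequality, with probability at least $1-2/N$,
\[
|\mb w_i^T\mb V_i^\dagger\mb w_j|\le\sqrt{6\Lambda/n}\;\|\mb V_i^\dagger\mb w_j\|_2\qquad\text{for all }i\ne j.
\]
Fix an outcome in which both events hold. Then $\mb V_i\succeq\mb I/4$. The projection $\mb P=\mb W\mb V^{-1}\mb W^T$ has $P_{ii}\le2L/n\le1/2$. For $i\ne j$, the Sherman--Morrison formula gives
\[
|P_{ij}|=\frac{|\mb w_i^T\mb V_i^{-1}\mb w_j|}{1+\mb w_i^T\mb V_i^{-1}\mb w_i}\le\frac{4\sqrt{6\Lambda L}}n\le\frac d2.
\]
Let $\mb D$ be $\mb I-\mb P$ with its columns normalized. Distinct columns have inner products of modulus $|P_{ij}|/\sqrt{(1-P_{ii})(1-P_{jj})}\le d$. Since $(\mb I-\mb P)\mb W=0$, the columns indexed by each $S_\ell$ are linearly dependent.

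\end{document}
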